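\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Adj}{\operatorname{Adj}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\R}{\mathbb{R}}

\title{On the cost of edge elimination as a barrier for Hermitian
eigensolvers on planar graphs and lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypergraph edge elimination assigns to a sparsity pattern $G$ the number
$W(G)$ of secular equation roots needed when its edges are removed by rank-$1$
modifications in the best order. This number appears to describe one particular
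algorithm. We show that it constrains every algorithm. For each planar graph
of bounded degree with $n$ nodes, and for the cubic lattices of each fixed
dimension $d\ge2$, there are $T$ and $m$ with $Tm^2\ge W(G)/\log^{O(1)}n$ and
the following property. The spectra of $T$ arbitrary, unrelated real symmetric
matrices, each with at most $m$ rows and nonzeros, can be read off to inverse
polynomial accuracy from the spectrum of a single matrix with pattern $G$.
After a symbolic phase that depends only on $G$, this matrix is assembled in
nearly linear time. An eigensolver of this accuracy with running time
$W(G)^{1-\gamma}$, $\gamma>0$, would therefore solve general sparse eigenvalue
problems, and polynomially conditioned sparse linear systems, in truly
subquadratic amortized time. Unless this is possible, the spectrum of a
five-point Schr\"odinger matrix costs $n^{3/2-o(1)}$, although nested
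dissection solves a linear system with such a matrix in $O(n^{1.19})$
arithmetic operations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Cuppen's divide-and-conquer method \cite{Cuppen} diagonalizes a Hermitian
tridiagonal matrix by rank-$1$ modifications, each of which calls for the roots
of a secular equation. Kahl and Lang \cite{KL} carried the method over to an
arbitrary sparsity pattern $G$, using one modification per edge. They showed
that the number of roots is predicted by a symbolic elimination of hyperedges,
and they proposed this number as a measure for the complexity of the sparse
eigenvalue problem. Let $W(G)$ be its minimum over all orderings. It has order
$n\log n$ for a chain with $n$ nodes and order $n^{3/2}$ for a square lattice.

Does $W(G)$ say anything about the problem, or only about the method? Linear
systems suggest that a different method might be much faster. With a planar
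pattern they can be solved in $n^{\omega/2+o(1)}$ arithmetic operations
\cite{AY,LRT}, where $\omega<2.372$ is the exponent of matrix multiplication.
For dense matrices the eigenvalue problem is not substantially more expensive
than a linear system, and the same holds for tridiagonal matrices once the fast
multipole method is used. The superfast eigensolvers of \cite{OX,VXCB} need
$O(r^2n\log^2n)$ operations for off-diagonal rank $r$. On a square lattice
$r$ is about $\sqrt n$, and this bound is quadratic.

In this work we show that $W(G)$ is a barrier for all eigensolvers of inverse
polynomial accuracy, on \emph{every} planar pattern of bounded degree and on
the cubic lattices of dimension $d\ge2$. One eigenvalue problem with pattern
$G$ contains $T$ independent sparse eigenvalue problems of size $m$, with
arbitrary patterns and entries, where
\begin{equation}\label{eq:main}
  T\,m^2\ \ge\ W(G)/\log^{O(1)}n .
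\end{equation}
Thus a method that beats $W(G)$ by a polynomial factor solves batches of
general sparse eigenvalue problems in time $O(m^{2-\gamma})$ per problem, for
some $\gamma>0$. It does the same for polynomially conditioned sparse linear
systems. We know of no such algorithm for either task. For linear systems,
nearly quadratic bit complexity was reached only recently \cite{Kelner}. An
eigensolver for five-point stencils with the exponent $\omega/2$ of nested
dissection would lower the amortized exponent of both tasks to
$\omega-1<1.38$.

The reductions are unconditional. They become lower bounds under the assumption
that general sparse problems need essentially quadratic time, also in batches.
We do not prove this assumption. We use none of the customary hypotheses of
fine-grained complexity, many of which were refuted in 2026; see
\cite[Section~1.3]{Refut}.

The closest earlier results encode a single problem. Musco et al.\ \cite{MNSUW}
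reduce triangle detection to spectral sums of general matrices. Kyng and Zhang
\cite{KZ} and Augenstein \cite{Aug} reduce general sparse linear systems to
structured ones. Curticapean and Wang \cite{CW} show that the exponent
$\omega/2$ is optimal, in algebraic models, for counting weighted perfect
matchings of a square lattice. Perturbative constructions that reproduce a
given operator in one spectral window are familiar from the work of Colin de
Verdi\`ere \cite{CdV} and from Hamiltonian complexity \cite{OT}, and we borrow
their technique. One dense problem of order $\sqrt n$, however, cannot account
for more than $n^{\omega/2+o(1)}$ operations. The new ingredient here is to use
many spectral windows at once. A single piece of lattice does the wiring for
all $T$ problems, and their data are stored in the normal modes of paths
attached to it.

In Section~\ref{sec:cost} we describe $W(G)$ in terms of connected components.
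Section~\ref{sec:embed} collects the perturbation arguments. The wiring is
built in Section~\ref{sec:schur}, and the paths are attached in
Section~\ref{sec:many}. In Section~\ref{sec:planar} we find the resulting
graphs inside every planar graph without small separators. The main results,
Theorems~\ref{thm:planar} and~\ref{thm:lattice} and
Corollary~\ref{cor:barrier}, follow in Section~\ref{sec:hard}.

Throughout the paper $n\ge2$ is the order of the final matrix, $\Ot$ hides
powers of $\log n$, and the dimension $d\ge2$ is fixed. Time is measured on a
random access machine with $O(\log n)$-bit words, and matrix entries have
$O(\log n)$ bits. Eigenvalues are numbered increasingly. A matrix \emph{has
pattern $G$} if its off-diagonal nonzeros lie on edges of $G$. Its \emph{size}
is the larger of its order and its number of nonzeros. We work with real
symmetric matrices. This loses nothing, because the real form of a complex
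Hermitian matrix has the same eigenvalues with doubled multiplicities.

\section{The cost of successive edge elimination}\label{sec:cost}

In the symbolic process of \cite{KL}, every edge starts as the set of its two
end nodes. Eliminating a hyperedge $x$ is charged $|x|$ roots, and it replaces
every remaining hyperedge $e$ that meets $x$ by $e\cup x$.

\begin{definition}
$W(G)$ is the minimum of $\sum|x|$ over all orderings of the edges of $G$.
\end{definition}

\begin{lemma}\label{lem:components}
In the ordering $e_1,e_2,\ldots$, the hyperedge eliminated in step $j$ is the
node set of the component of $(V,\{e_1,\ldots,e_j\})$ that contains $e_j$.
\end{lemma}

\begin{proof}
Consider the components formed by the edges eliminated so far. We claim that
each remaining hyperedge is the union of the components of its two original
end nodes. This holds initially. Eliminating $x=C\cup C'$ merges the components
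$C$ and $C'$. The hyperedges that meet $x$ are exactly those containing $C$ or
$C'$, so the update preserves the claim.
\end{proof}

Hence $W(G)$ is the quantity known in hierarchical clustering as Dasgupta's
cost \cite{Das,HBBPT}. We next compare it with separators.

\begin{definition}
For a graph with $k$ nodes, $s(G)$ is the least size of a node set $X$ such
that every component of $G-X$ has at most $2k/3$ nodes.
\end{definition}

\begin{lemma}\label{lem:pieces}
Let $G$ have $n$ nodes and maximum degree $\Delta\ge1$. There are a number $s$
and disjoint node sets $U_1,U_2,\ldots$ with $s(G[U_i])\ge s$ for all $i$ and
\[
  s\sum_i|U_i|=\Omega\Big(\frac{W(G)}{\Delta\log^2n}\Big).
\]
\end{lemma}

\begin{proof}
We use nested dissection, starting from the components of $G$. For a current
set $U$, take a separator $X$ of size $s(G[U])$. First eliminate the edges in
the components of $G[U]-X$ recursively, and then the edges of $G[U]$ that meet
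$X$. By Lemma~\ref{lem:components} each of the latter costs at most $|U|$, so
$W(G)\le\Delta\sum_U s(G[U])\,|U|$. The recursion has $O(\log n)$ levels, and
the sets on one level are disjoint. Group the sets by their level and by the
power of two $s$ with $s\le s(G[U])<2s$, and take the group that contributes
most.
\end{proof}

\begin{example}\label{ex:lattice}
Let $L_d(w)$ be the lattice on $\{1,\ldots,w\}^d$ with edges between nodes at
distance one, and let $n=w^d$. Then $W(L_d(w))=\Theta(n^{2-1/d})$. Indeed,
splitting into $2^d$ boxes leaves $O(w^{d-1})$ edges of cost at most $n$, and
the recursion sums to $O(w^{2d-1})$. Conversely, in any ordering the first
component to reach $n/3$ nodes has fewer than $2n/3$ nodes. By the
isoperimetric inequality \cite{BL}, $\Omega(w^{d-1})$ edges leave it. Each of
them is eliminated later, at a cost of at least $n/3$.
\end{example}

\section{Embedding one spectrum into another}\label{sec:embed}

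We call a quantity \emph{moderate} if its modulus is at most $n^{O(1)}$.

\begin{definition}\label{def:embed}
A symmetric matrix $H$ \emph{carries} a symmetric matrix $A$ with accuracy
$\varepsilon$ if, for some index $\nu$ and numbers $\alpha>0$ and $\sigma$,
\[
  |\alpha\lambda_{\nu+j}(H)-\sigma-\lambda_j(A)|\le\varepsilon
  \qquad\text{for every eigenvalue $\lambda_j(A)$.}
\]
Matrices $A_1,\ldots,A_T$ of moderate norm \emph{can be embedded in the pattern
$G$} if, for every constant $c$, one can compute a matrix $H$ with pattern $G$
that carries each $A_v$ with accuracy $n^{-c}$, together with the corresponding
$\nu_v,\alpha_v,\sigma_v$. We require that $\|H\|$, $\alpha_v$ and $\sigma_v$
be moderate, with exponents that may depend on $c$, and that the computation
take time $\Ot(|V(G)|+|E(G)|)$.
\end{definition}

Three observations will be used freely. First, a bounded number of embeddings
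can be composed: if $H$ carries $A$ with accuracy $\varepsilon/2$ and factor
$\alpha$, it suffices to carry $H$ with accuracy $\varepsilon/(2\alpha)$.
Second, by Weyl's inequality the entries of $H$ may be perturbed by $n^{-c'}$
for a large constant $c'$. They can therefore be rounded to $O(\log n)$ bits,
and they can be made nonzero on all edges. Third, the direct sum of the
matrices $A_v+vKI$ carries every $A_v$ exactly if $K>2\max_v\|A_v\|$.

The next two lemmas are standard perturbation facts, stated with the bounds
that we need.

\begin{lemma}\label{lem:schur}
Let $B$ be symmetric and invertible with $\nu$ negative eigenvalues, let $P$ be
symmetric, and put
\[
  H=\begin{bmatrix}P&C^T\\C&B\end{bmatrix},\qquad
  S=P-C^TB^{-1}C,\qquad \theta=\|B^{-1}C\|.
\]
\begin{enumerate}
\item If $\theta\le1$ and $\|S\|\,\|B^{-1}\|\le1$, then
  $|\lambda_{\nu+j}(H)-\lambda_j(S)|\le3\theta\|S\|$ for all $j$.
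\item If $\|H\|$ and $\|B^{-1}\|$ are moderate and $H$ and $\nu$ are given,
  then $S$ can be embedded in the pattern of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $H=Y^T\diag(S,B)Y$ with
$Y=\left[\begin{smallmatrix}I&0\\B^{-1}C&I\end{smallmatrix}\right]$. The
singular values of $Y$ lie in $[1-\theta,1+\theta]$. By Ostrowski's theorem
\cite[Theorem~4.5.9]{HJ}, the $i$th eigenvalue of $H$ is the $i$th eigenvalue
of $\diag(S,B)$ times a factor in $[(1-\theta)^2,(1+\theta)^2]$. All eigenvalues
of $B$ have modulus at least $\|S\|$, so
$\lambda_{\nu+j}(\diag(S,B))=\lambda_j(S)$. This proves part~1.

For part~2, replace $C$ by $KC$ and $B$ by $K^2B$. This leaves $S$ and $\nu$
unchanged, and it divides $\theta$ by $K$ and $\|B^{-1}\|$ by $K^2$. Take for
$K$ a sufficiently large power of $n$.
\end{proof}

\begin{lemma}\label{lem:window}
Let $J$ and $R$ be symmetric. Let the columns of $Z$ be an orthonormal basis of
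the eigenspace of $J$ for the eigenvalue $\mu$. Suppose that all other
eigenvalues of $J$ are at distance at least $\delta$ from $\mu$, and that $\nu$
of them are smaller than $\mu$. Then for $K>4\|R\|/\delta$ and all $j$,
\[
  |\lambda_{\nu+j}(KJ+R)-K\mu-\lambda_j(Z^TRZ)|\le\frac{14\|R\|^2}{K\delta}.
\]
\end{lemma}

\begin{proof}
Put $\rho=\|R\|$ and write $K(J-\mu I)+R$ in an orthonormal eigenbasis of $J$
that begins with $Z$. In the notation of Lemma~\ref{lem:schur} we have
$P=Z^TRZ$ and $\|C\|\le\rho$. The block $B$ has $\nu$ negative eigenvalues, and
$\|B^{-1}\|\le2/(K\delta)$. Consequently $\theta\le2\rho/(K\delta)\le1/2$,
$\|S-P\|\le2\rho^2/(K\delta)$ and $\|S\|\le2\rho$. Part~1 of
Lemma~\ref{lem:schur} contributes an error of at most $12\rho^2/(K\delta)$, and
passing from $S$ to $P$ contributes the rest.
\end{proof}

Recall that $F$ is a \emph{minor} of $G$ if the nodes $u$ of $F$ can be assigned
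disjoint connected \emph{branch sets} $V_u$ in $G$ such that adjacent nodes have
adjacent branch sets. The following argument goes back to \cite{CdV}.

\begin{lemma}\label{lem:minor}
Let $F$ be a minor of $G$, with given branch sets, and let $G$ have at most $n$
nodes. Every symmetric $A$ of moderate norm with pattern $F$ can be embedded in
the pattern $G$.
\end{lemma}

\begin{proof}
Let $J$ be the direct sum of the Laplacians of the graphs $G[V_u]$ and of the
identity on all other nodes. Its kernel is spanned by the normalized indicator
vectors of the $V_u$, which form $Z$. Its other eigenvalues are at least
$n^{-2}$. Let $R$ have the diagonal entry $a_{uu}$ throughout $V_u$. For each
edge $uu'$ of $F$, give one edge between $V_u$ and $V_{u'}$ the entry
$a_{uu'}\sqrt{|V_u||V_{u'}|}$. All other entries of $R$ are zero. Then
$Z^TRZ=A$, and Lemma~\ref{lem:window} applies.
\end{proof}

A \emph{Schr\"odinger matrix} on $G$ is a matrix $\Adj(G)+\Phi$, where
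$\Adj(G)$ is the $0/1$ adjacency matrix and $\Phi$ is real and diagonal. On a
lattice, a checkerboard change of signs turns it into the usual finite
difference Laplacian plus a potential. The next lemma moves all data of a
matrix into the potential.

\begin{lemma}\label{lem:potential}
Let $G'$ have bounded degree, and let $V(G)$ be an independent set in $G'$.
Suppose that for every edge $pq$ of $G$ there is a node of $G'$ whose neighbors
in $V(G)$ are exactly $p$ and $q$, and that every further node has at most one
neighbor in $V(G)$. Then every symmetric $A$ of moderate norm with pattern $G$
can be embedded in the pattern $G'$ by means of a Schr\"odinger matrix.
\end{lemma}

\begin{proof}
After a scaling and a small perturbation, we may assume that $\|A\|\le1$ and
that $1/a_{pq}$ is moderate for every edge $pq$. List the nodes of $G$ first,
so that $\Adj(G')=\left[\begin{smallmatrix}0&C^T\\C&R\end{smallmatrix}\right]$.
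Let $B_0$ be diagonal, with the entry $-1/a_{pq}$ at the node that represents
$pq$ and the entry $1$ elsewhere. Then $\|B_0^{-1}\|\le1$, and $-C^TB_0^{-1}C$
agrees with $A$ off the diagonal. Hence $P=(A+C^TB_0^{-1}C)/K$ is diagonal.

Take $\Phi=\diag(P,KB_0)$ and apply Lemma~\ref{lem:schur} with $B=KB_0+R$.
Since $\|C\|$ and $\|R\|$ are bounded, for large $K$ the matrix $B$ has the
inertia of $B_0$, and $B^{-1}=B_0^{-1}/K+O(K^{-2})$. Thus $S=A/K+O(K^{-2})$
and $\theta=O(1/K)$. It follows that
$K\lambda_{\nu+j}(\Adj(G')+\Phi)=\lambda_j(A)+O(1/K)$.
\end{proof}

\section{Dense matrices as Schur complements of lattices}\label{sec:schur}

We now construct a lattice matrix whose inverse contains a prescribed symmetric
block $-M$ of order $N$. We regard the last coordinate of the lattice as time.
The matrix will encode a systolic computation of the quadratic form
$\xi^TM\xi$.

\begin{definition}
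Let $w'=2\lceil N^{1/(d-1)}\rceil$. Place \emph{tokens}
$u_1,\ldots,u_N,y_1,\ldots,y_N$ on distinct nodes of $L_{d-1}(w')$, with all
$u_j$ on nodes of odd coordinate sum. Put dummy tokens on the other nodes. In a
\emph{round} one chooses a matching. On each of its edges one may first
\emph{use} the entry $m_{ij}$, if the edge holds $u_j$ and $y_i$, and one may
then exchange the two tokens. A \emph{schedule} for $M$ is an initial placement
and a sequence of rounds that uses every nonzero $m_{ij}$ exactly once and ends
with $u_i$ adjacent to $y_i$ for all $i$.
\end{definition}

\begin{example}
For $d=N=2$ the rounds
\[
  u_1y_1u_2y_2\ \to\ y_1u_1y_2u_2\ \to\ y_1y_2u_1u_2\ \to\
  y_2y_1u_2u_1\ \to\ y_2u_2y_1u_1
\]
form a schedule. The first uses $m_{11}$ and $m_{22}$, the second uses
$m_{21}$, and the fourth uses $m_{12}$.
\end{example}

\begin{lemma}\label{lem:schedule}
Suppose that $d=2$, or that $M$ has a bounded number of nonzeros per row. Then
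a schedule with $O(w')$ rounds can be computed in time $\Ot(w'^d)$.
\end{lemma}

\begin{proof}
For $d=2$, start from $u_1y_1\cdots u_Ny_N$ and reverse this sequence by the
$2N$ rounds of odd--even transposition sort \cite{Leighton}. Every two tokens
are exchanged at some time, and in the end $u_i$ and $y_i$ are adjacent again.

For $d\ge3$, split the nonzeros greedily into $O(1)$ classes, none of which has
two entries in one row or column. Every permutation of the tokens on
$L_{d-1}(w')$ can be realized by $O(w')$ rounds of exchanges \cite{ACG}. These
rounds are obtained from edge colorings of bipartite multigraphs, which take
nearly linear time \cite{COS}, and from odd--even sorts along lines. For each
class, move its pairs $(u_j,y_i)$ onto edges of a fixed perfect matching and use
their entries. A last permutation puts each $u_i$ next to $y_i$.
\end{proof}

The \emph{first layer} of $L_d(w)$ consists of the nodes with last
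coordinate~$1$.

\begin{theorem}\label{thm:core}
There is a constant $c_1>0$, depending only on $d$, with the following
property. Let $M$ be symmetric of order $N\le c_1w^{d-1}$ with entries in
$[-1,1]$. If $d\ge3$, assume that $M$ has at most four nonzeros per row. In time
$\Ot(w^d)$ one can compute an invertible symmetric matrix $B$ with pattern
$L_d(w)$, its inertia, and distinct nodes $\pi_1,\ldots,\pi_N$ of the first
layer, such that
\[
  (B^{-1})_{\pi_i\pi_j}=-m_{ij}\qquad(1\le i,j\le N).
\]
The entries of $B$ are $O(1)$, and those of $B^{-1}$ are $O(w^d)$.
\end{theorem}

\begin{proof}
\emph{The program.} Put a register, initially zero, on each node $p$ of
$L_{d-1}(w')$. Call it \emph{active} in step $t$ if $t+p_1+\cdots+p_{d-1}$ is
even. Neighbors are never active together. In step~$1$ the register holding
$u_j$ receives the input $\xi_j$. In every later step, each active register is
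overwritten by $\alpha$ times its own content plus $\beta$ times the content of
one neighbor. Unless stated otherwise, $(\alpha,\beta)=(1,0)$.

Each round of the schedule from Lemma~\ref{lem:schedule} is executed in five
steps. Using $m_{ij}$ means adding $m_{ij}$ times the value of $u_j$ to the
value of $y_i$. This is done in whichever of the first two steps has the
register of $y_i$ active. An exchange takes the other three steps,
\[
  (x,x')\to(x+x',x')\to(x+x',x)\to(x',x),
\]
where the register that is active first is written first. After the last round,
$u_i$ has the value $\xi_i$ and its neighbor $y_i$ has the value $(M\xi)_i$.
Two final steps perform $(x,x')\to(x+x',x')\to(x+x',x-x')$ on each of these
pairs. The program has $O(w')$ steps. For small $c_1$ this is fewer than $w$,
and $w'\le w$.

\emph{The equations.} Denote the value written to $p$ in step $t$ by
$x_{p,t+1}$, and assign it to the lattice node $(p,t+1)$. Assign the equation
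that defines it,
\begin{equation}\label{eq:leapfrog}
  x_{p,t+1}-\alpha\,x_{p,t-1}-\beta\,x_{q,t}=
  \begin{cases}\xi_j&\text{if }(p,t)=\pi_j,\\0&\text{otherwise,}\end{cases}
\end{equation}
to the node $(p,t)$. Here $q$ is the neighbor that is read, and $\pi_j$ is the
initial position of $u_j$ in the first layer. Terms with second index at most
$1$ are omitted. By parity, no node receives both a value and an equation. Each
equation involves only values on adjacent lattice nodes.

Write \eqref{eq:leapfrog} as $\Gamma x=\Pi\xi$. Here $\Gamma$ is unit lower
triangular, and the columns of $\Pi$ are the unit vectors of
$\pi_1,\ldots,\pi_N$. Let $D$ be diagonal, with the entry $1/4$ at the $N$ final
sums, $-1/4$ at the $N$ final differences, and $0$ elsewhere. Then
$x^TDx=\sum_i\xi_i(M\xi)_i$ for every $\xi$, which means
\begin{equation}\label{eq:form}
  \Pi^T\Gamma^{-T}D\,\Gamma^{-1}\Pi=M.
\end{equation}

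\emph{Stability.} A column of $\Gamma^{-1}$ lists the values of a run with
$\xi=0$ in which one written value is increased by $1$. Count step~$1$ and the
two final steps as additional rounds. At the end of the round in which the
increase occurs, at most two tokens have nonzero values, and these are $O(1)$.
The later rounds of the schedule change only the values of the $y_i$. Since
every entry of $M$ is used at most once, each $y_i$ receives at most two nonzero
increments, both $O(1)$. Every round has a bounded number of steps with
$|\alpha|,|\beta|\le2$. So all entries of $\Gamma^{-1}$ are $O(1)$.

\emph{The matrix.} On the value nodes, followed by the equation nodes, put
\[
  B=\begin{bmatrix}D&\Gamma^T\\\Gamma&0\end{bmatrix},\qquad\text{so that}\qquad
  B^{-1}=\begin{bmatrix}0&\Gamma^{-1}\\
         \Gamma^{-T}&-\Gamma^{-T}D\,\Gamma^{-1}\end{bmatrix}.
\]
Exactly half of the eigenvalues of $B$ are negative, because $B$ is invertible
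and has a zero diagonal block of half its order. Extend $B$ by the identity on
the unused lattice nodes. The claims now follow from \eqref{eq:form}.
\end{proof}

\section{Many eigenvalue problems on one fringed lattice}\label{sec:many}

Once it is scaled as in Lemma~\ref{lem:schur}, the matrix $B$ acts in almost the
same way at all shifts of interest. It can therefore serve many problems, if
each of them is given its own spectral window.

\begin{definition}
The \emph{fringed lattice} $F_d(w;a,b)$ is obtained from $L_d(w)$ by attaching
$a$ \emph{legs} to every node of the first layer. A leg is a path with $b$ new
nodes, the first of which is joined to the lattice node.
\end{definition}

\begin{theorem}\label{thm:many}
Let $M$ be as in Theorem~\ref{thm:core}, let $F_d(w;a,b)$ have at most $n$
nodes, and put $T=a\lceil b/2\rceil$. For arbitrary real diagonal matrices
$E_1,\ldots,E_T$ of moderate norm, the matrices $M+E_1,\ldots,M+E_T$ can be
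embedded in the pattern $F_d(w;a,b)$.
\end{theorem}

\begin{proof}
\emph{The modes.} Put $h=b+1$. On the $a$ legs of one lattice node, let $J$ be
the adjacency matrix of the legs plus $5\ell$ times the identity on leg $\ell$.
Its eigenvalues are
\[
  5\ell+2\cos(k\pi/h),\qquad 1\le\ell\le a,\quad1\le k\le b.
\]
They are simple and at least $b^{-2}$ apart. The eigenvector $z_v$ for
$v=(\ell,k)$ is supported on leg $\ell$, where its $i$th entry is
$\sqrt{2/h}\,\sin(ik\pi/h)$. Let $f\in\R^{ab}$ be the indicator vector of the
first nodes of the legs. Then
\[
  \eta_v:=(f^Tz_v)^2=\frac2h\sin^2\frac{k\pi}h\ \ge\ b^{-3}.
\]
We index the $T$ problems by the modes $v=(\ell,k)$ with $k\le h/2$.

\emph{Storing the data.} Given one number $e_v$ for each of these modes, we need
a diagonal matrix $\Phi$ with $z_v^T\Phi z_v=e_v$ for all of them. At node $i$
of leg $\ell$ we take the entry
\begin{equation}\label{eq:cosine}
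  -\sum_{1\le k\le h/2}\kappa_k\,e_{(\ell,k)}\cos\frac{2\pi ik}h,\qquad
  \kappa_k=\begin{cases}2&\text{if }k<h/2,\\1&\text{if }k=h/2.\end{cases}
\end{equation}
The square of the $i$th entry of $z_{(\ell,k)}$ is $(1-\cos(2\pi ik/h))/h$.
This expression vanishes at $i=0$, so the sum for $z_v^T\Phi z_v$ may be taken
over the full period $0\le i<h$. Over this period the cosines in
\eqref{eq:cosine} have mean zero, are mutually orthogonal, and have squared norm
$h/\kappa_k$. Hence $z_v^T\Phi z_v=e_v$. A fast Fourier transform evaluates
\eqref{eq:cosine} in time $\Ot(b)$ per leg. For $j=1,\ldots,N$, let $\Phi_j$ be
the matrix obtained from $e_v=\eta_v(E_v)_{jj}$.

\emph{Assembly.} Take $B$ and $\pi_1,\ldots,\pi_N$ from Theorem~\ref{thm:core}.
Put the matrix $KJ+\Phi_j$ on the legs of $\pi_j$, and give the edges between
$\pi_j$ and its legs the entry~$1$. The Schur complement with respect to $B$ is
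\[
  S=K(I_N\otimes J)+R,\qquad
  R=\diag(\Phi_1,\ldots,\Phi_N)+M\otimes ff^T .
\]
The eigenspace of $I_N\otimes J$ for mode $v$ has the orthonormal basis
$Z_v=I_N\otimes z_v$, and
\[
  Z_v^TRZ_v=\diag(z_v^T\Phi_1z_v,\ldots,z_v^T\Phi_Nz_v)+\eta_vM=\eta_v(M+E_v).
\]
The quantities $\|R\|$, $b^2$ and $1/\eta_v$ are moderate. By
Lemma~\ref{lem:window}, a moderate $K$ makes $S$ carry all $M+E_v$ with the
required accuracy. Here $\alpha_v=1/\eta_v$, and $\nu_v$ is $N$ times the number
of eigenvalues of $J$ below that of mode $v$. Lemma~\ref{lem:schur} embeds $S$
in a subgraph of $F_d(w;a,b)$, and Lemma~\ref{lem:minor} adds the unused legs.
\end{proof}

The matrices in Theorem~\ref{thm:many} share their off-diagonal part. For sparse
matrices this is no restriction.

\begin{lemma}\label{lem:universal}
For every $m\ge1$ there is a graph $G_m$ with $O(m\log 2m)$ nodes and maximum
degree at most four, such that every symmetric matrix of size at most $m$ and
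moderate norm can be embedded in the pattern $G_m$ by means of a Schr\"odinger
matrix.
\end{lemma}

\begin{proof}
Let $k$ be the least power of two with $k\ge3m$. The Bene\v s network with $k$
input nodes and $k$ output nodes has $O(k\log k)$ nodes. It connects inputs to
outputs by node-disjoint paths according to any given permutation, and these
paths can be found in time $O(k\log k)$ \cite{Leighton}. Join consecutive inputs
by edges, and likewise consecutive outputs. All degrees are at most four.

Now let $F$ be a graph with at most $m$ nodes and at most $m$ edges. Give each
node $u$ a block of $\max(1,\deg u)$ consecutive inputs, and give each edge two
consecutive outputs. For each edge $uu'$, route one input of $u$ and one input
of $u'$ to its two outputs. The block of $u$, together with these paths from it,
is a branch set. Hence $F$ is a minor of the network. Let $G_m$ be the network
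with every edge subdivided once, and apply Lemmas~\ref{lem:minor}
and~\ref{lem:potential}.
\end{proof}

\begin{corollary}\label{cor:sparse}
There is a constant $c_2>0$, depending only on $d$, with the following property.
If $w\ge2$, $m\le c_2w^{d-1}/\log w$, and $F_d(w;a,b)$ has at most $n$ nodes,
then any $a\lceil b/2\rceil$ symmetric matrices of size at most $m$ and moderate
norm can be embedded in the pattern $F_d(w;a,b)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:universal}, the $v$th matrix is carried by $\Adj(G_m)+E_v$
for some diagonal $E_v$. Apply Theorem~\ref{thm:many} with $M=\Adj(G_m)$.
\end{proof}

\section{Fringed lattices in planar graphs}\label{sec:planar}

A planar graph without small separators has a large lattice minor. To reach
$W(G)$ we need more, because the other nodes of the graph must supply the legs,
and they must be spread evenly along one side of the lattice. Routing into a
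lattice minor is an idea from the theory of disjoint paths; see \cite{CKS}. We
rely on two published results. A \emph{row} of a lattice minor is the union of
the branch sets of one row of the lattice.

\begin{theorem}[{Robertson, Seymour and Thomas \cite[Section~6]{RST}}]
\label{thm:rst}
Let $G$ be planar with $k$ nodes and $s(G)\ge4r$, where $r\ge2$. Then $G$ has a
minor $L_2(r)$ with the following property. For every set $X$ of fewer than $r$
nodes, each row that avoids $X$ lies in the component of $G-X$ with more than
$2k/3$ nodes.
\end{theorem}

This is the statement that a tangle of order at least $4r$ in a planar graph
dominates an $r\times r$ grid minor. It is applied to the tangle that directs
each separation of order less than $4r$ towards the component with more than
$2k/3$ nodes. The small sides have fewer than $k/3$ nodes, so no three of them
cover $G$.

\begin{theorem}[Chen et al.\ \cite{CKLRSV}]\label{thm:confluent}
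Consider a graph with $g$ sinks and nonnegative supplies at its nodes. Suppose
that all supplies can be sent to the sinks by a flow that loads each node with
at most one unit, its own supply included. Then there are disjoint trees, one
rooted at each sink, that contain all nodes of positive supply and have total
supply at most $1+\ln g$ each.
\end{theorem}

\begin{theorem}\label{thm:fringe}
There is a constant $c_3>0$ with the following property. Let $G$ be planar with
$k\le n$ nodes and $s(G)\ge24g$ for an integer $g\ge1$. Then $G$ has a minor
$F_2(w;a,b)$ with
\[
  w=\Big\lceil\frac{c_3\,g}{\log^2n}\Big\rceil,\qquad
  ab\ge\frac{c_3\,k}{g\log n}.
\]
\end{theorem}

\begin{proof}
\emph{Choice of a core.} Apply Theorem~\ref{thm:rst} with $r=6g$, and choose two
disjoint $3g\times3g$ blocks of the lattice. Each consists of a central
$g\times g$ block, its \emph{core}, and $g$ concentric \emph{rings}. We use the
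same words for the unions of the corresponding branch sets.

Every path of $G$ from a branch set inside a ring to a branch set outside it
meets that ring. Otherwise $G$ would have as a minor the lattice with an extra
edge from the inside of the ring to the outside. This graph is not planar,
since the lattice has an essentially unique embedding in the sphere and the
ends of the extra edge share no face.

For each block, delete its outermost ring and call the component that contains
its core its \emph{territory}. The territory of the first block avoids all
branch sets of the second block. It thus lies in one component of $G$ minus the
outermost ring of the second block. This component contains the first core, so
it is not the second territory. The two territories are therefore disjoint. We
keep a block whose territory has at most $k/2$ nodes, and we call its core $Q$.
In each of the $g$ rows through $Q$, choose a \emph{sink}. This is a node of the
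branch set immediately to the left of $Q$ that is adjacent to the first branch
set of $Q$ in that row.

\emph{Connectivity.} Let $|X|<g$. We claim that more than $k/6$ nodes are
connected to a sink in $G-Q-X$. Some row through $Q$ avoids $X$, and so does
some ring $C$ of the block. The row meets $C$, so both lie in the large
component of $G-X$. More than $2k/3-k/2=k/6$ nodes of this component are outside
the territory. Let $u$ be one of them. Any path from $u$ to $Q$ meets the
outermost ring and then all other rings. Hence a shortest path from $u$ to $C$
in $G-X$ avoids $Q$. We continue along $C$, and then along the part of the row
to the left of $Q$, and reach a sink. This proves the claim.

\emph{Trees.} Give each node of $G-Q$ capacity one, and join a new source to it
by an arc of capacity $6g/k$. A cut between the source and the sinks either
contains at least $g$ nodes or, by the claim, more than $k/6$ source arcs. By
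the max-flow min-cut theorem there is a flow of value $g$. It defines supplies
of at most $6g/k$ per node. Apply Theorem~\ref{thm:confluent}. The trees with
supply less than $1/2$ hold at most $g/2$ in total. So at least $g/(2+2\ln g)$
trees have supply at least $1/2$, and each of these has at least $k/(12g)$
nodes.

\emph{Legs.} Consider one such tree, with $t$ nodes. The \emph{height} of a node
is the number of nodes on a longest path that descends from it. Let $a_j$ be
the number of nodes of height $j$. From $\sum_{j\le t}a_j=t$ we obtain a $j$
with $ja_j\ge t/(1+\ln t)$. No node of height $j$ descends from another one, so
these nodes start $a_j$ disjoint descending paths with $j$ nodes each. The nodes
of greater height, if there are any, form a subtree that contains the sink.
Contract this subtree into the adjacent branch set of $Q$. The paths are now
legs attached to the first column of $Q$.

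Shorten the legs so that their length is a power of two, which loses at most
half of their nodes. One length $b$ occurs in at least a $1/(1+\log_2n)$
fraction of the trees. For small $c_3$ we can keep $w$ of these trees, with a
common number $a$ of legs such that $ab\ge c_3k/(g\log n)$. Finally, contract
the other rows of $Q$ vertically into the $w$ chosen rows, and delete all
columns after the $w$th.
\end{proof}

\section{Hardness results}\label{sec:hard}

We can now prove \eqref{eq:main}.

\begin{theorem}\label{thm:planar}
Let $G$ be a planar graph with $n$ nodes and maximum degree $\Delta\ge1$. There
are positive integers $T$ and $m$ with
\[
  Tm\le n,\qquad Tm^2=\Omega\Big(\frac{W(G)}{\Delta\log^9n}\Big),
\]
such that, after a symbolic phase that depends only on $G$, any $T$ real
symmetric matrices of size at most $m$ and moderate norm can be embedded in the
pattern $G$.
\end{theorem}

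\begin{proof}
Take $s$ and the sets $U_i$ from Lemma~\ref{lem:pieces}, and let $c_4$ be a large
constant. If $s\le c_4\log^3n$, then $W(G)=O(\Delta n\log^5n)$. In this case
$T=n$ and $m=1$ suffice, since a diagonal matrix carries $n$ scalars.

Otherwise apply Theorem~\ref{thm:fringe} to each $G[U_i]$ with
$g=\lfloor s/24\rfloor$. We obtain disjoint minors $F_2(w;a_i,b_i)$ with a common
$w=\Theta(s/\log^2n)$ and with $a_ib_i=\Omega(|U_i|/(s\log n))$. The symbolic
phase consists in finding and storing their branch sets. We may assume that
$c_2\le1$. Put
\[
  m=\Big\lfloor\frac{c_2w}{\log n}\Big\rfloor=\Theta\Big(\frac s{\log^3n}\Big),
  \qquad
  T=\sum_ia_i\Big\lceil\frac{b_i}2\Big\rceil
   =\Omega\Big(\frac{\sum_i|U_i|}{s\log n}\Big).
\]
Then $Tm\le\sum_iwa_ib_i\le n$ and $Tm^2=\Omega(s\sum_i|U_i|/\log^7n)$. With
Lemma~\ref{lem:pieces} this is the stated bound. Distribute the $T$ matrices
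among the fringed lattices and embed them by Corollary~\ref{cor:sparse}. Form a
shifted direct sum of the results, and apply Lemma~\ref{lem:minor}.
\end{proof}

On lattices no symbolic phase is needed, and only the potential has to vary.

\begin{theorem}\label{thm:lattice}
Let $n=w^d$ be sufficiently large. There are $T=\Theta(w)$ and
$m=\Theta(w^{d-1}/\log w)$, so that $Tm^2=\Theta(W(L_d(w))/\log^2n)$, for which
each of the following can be embedded in the pattern $L_d(w)$ by means of one
Schr\"odinger matrix:
\begin{enumerate}
\item any $T$ real symmetric matrices of size at most $m$ and moderate norm;
\item for $d=2$, any $T$ matrices $M+E_v$, where $M$ is a dense symmetric matrix
  with entries in $[-1,1]$ whose order is at most a small constant times $w$,
  and the $E_v$ are real diagonal matrices of moderate norm.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $w_0=\lfloor w/4\rfloor$. The graph $F_d(w_0;1,w_0)$ is a subgraph of
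$L_d(\lceil w/2\rceil)$. By Corollary~\ref{cor:sparse}, Theorem~\ref{thm:many}
and Lemma~\ref{lem:minor}, both families can be embedded in this lattice, with
$T=\lceil w_0/2\rceil$. Identify its nodes with the nodes of $L_d(w)$ whose
coordinates are all odd, and apply Lemma~\ref{lem:potential}. The comparison
with $W$ is Example~\ref{ex:lattice}.
\end{proof}

Eigenvalues alone also determine the full solution of a linear system.

\begin{lemma}\label{lem:linear}
Let $A\in\R^{k\times k}$ have size at most $m\le n$, let $\|A\|$, $\|A^{-1}\|$
and $\|y\|$ be moderate, and let $x=A^{-1}y$. The $1\times1$ matrices
$x_1,\ldots,x_k$ can be embedded in a pattern with $O(m)$ nodes and edges, given
only $A$ and $y$.
\end{lemma}

\begin{proof}
Put
\[
  \widehat A=\begin{bmatrix}A&-y\\0&1\end{bmatrix},\qquad
  B=\begin{bmatrix}0&\widehat A^T\\\widehat A&0\end{bmatrix},\qquad
  P=K\diag(1,\ldots,k),
\]
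and let $C$ have the columns
$\left[\begin{smallmatrix}e_i\\-e_{k+1}/2\end{smallmatrix}\right]$ for
$1\le i\le k$, where the $e_i$ are the unit vectors of $\R^{k+1}$. The matrix $B$
has $k+1$ negative eigenvalues and an inverse of moderate norm. The $i$th
diagonal entry of $R=-C^TB^{-1}C$ is $e_i^T\widehat A^{-1}e_{k+1}=x_i$. By
Lemma~\ref{lem:window}, $\lambda_i(P+R)=Ki+x_i+O(\|R\|^2/K)$ for large $K$. Now
apply part~2 of Lemma~\ref{lem:schur}.
\end{proof}

\begin{definition}
An \emph{eigensolver with time $t$} for a class of symmetric matrices computes,
for each fixed $c$, all eigenvalues of a matrix $H$ of order $n$ in the class to
within $n^{-c}\|H\|$, in time $O(t)$. We say that \emph{sparse problems of size
$m$ have amortized time $t$} if, for some $T\le m^{O(1)}$ and each fixed $c$,
time $O(Tt)$ suffices for each of the following tasks:
\begin{itemize}
\item computing all eigenvalues of any $T$ real symmetric matrices of size at
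  most $m$ and norm at most $m^c$, to within $m^{-c}$;
\item solving any $T$ systems $Ax=y$, with $A$ of size at most $m$ and
  $\|A\|,\|A^{-1}\|,\|y\|\le m^c$, to within $m^{-c}$.
\end{itemize}
\end{definition}

\begin{corollary}\label{cor:barrier}
\leavevmode
\begin{enumerate}
\item Let $\mathcal G$ be any infinite family of planar graphs of bounded
  degree, and let $0<\gamma<1$. Suppose that the matrices with patterns
  $G\in\mathcal G$ have an eigensolver with time $W(G)^{1-\gamma}$. Then, for
  infinitely many $m$, sparse problems of size $m$ have amortized time
  $m^{2-\gamma+o(1)}$, after a preprocessing that does not depend on the
  problems.
\item Suppose that the Schr\"odinger matrices on the lattices $L_d(w)$ have an
  eigensolver with time $n^\beta$. Then sparse problems of every size $m$ have
  amortized time $m^{(d\beta-1)/(d-1)+o(1)}$. This exponent is smaller than $2$
  exactly if $\beta<2-1/d$.
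\end{enumerate}
\end{corollary}

\begin{proof}
We embed a batch, call the eigensolver once, sort its output, and read off the
answers as in Definition~\ref{def:embed}. Inverse polynomial accuracy suffices
because $\|H\|$ and the factors $\alpha_v$ are moderate. By
Lemma~\ref{lem:linear}, linear systems are covered if $m$ is decreased by a
constant factor. An eigensolver must write $n$ numbers, so the $\Ot(n)$ time for
the embedding adds only logarithmic factors.

In part~1 this observation also gives $n=O(W^{1-\gamma})$ for $W=W(G)$. With $T$
and $m$ from Theorem~\ref{thm:planar} we obtain
$m\ge Tm^2/n=\Omega(n^\gamma/\log^9n)$. So $m$ is unbounded on $\mathcal G$, and
$T\le n\le m^{O(1)}$. The time per problem is
$\Ot(W^{1-\gamma}/T)=\Ot(m^2W^{-\gamma})$, and $W=\Omega(m)$.

In part~2 we use Theorem~\ref{thm:lattice} with $w=m^{1/(d-1)+o(1)}$. The time
per problem is $\Ot(w^{d\beta-1})$.
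\end{proof}

The dense case yields a further consequence, which does not involve
amortization. As in \cite{MNSUW}, we count triangles by summing cubes of
eigenvalues.

\begin{corollary}\label{cor:clique}
If the Schr\"odinger matrices on square lattices have an eigensolver with time
$n^\beta$, then the $4$-cliques of any graph with $N$ nodes can be counted in
time $\Ot(N^{2\beta})$.
\end{corollary}

\begin{proof}
Let $M$ be the adjacency matrix, and let $M_v$ be its principal submatrix on the
neighbors of the node $v$. Let $J_v$ be diagonal, with zeros at these neighbors
and ones elsewhere. By Lemma~\ref{lem:window}, $M+KJ_v$ carries $M_v$ for large
$K$. By part~2 of Theorem~\ref{thm:lattice}, one matrix of order $n=O(N^2)$
yields the eigenvalues of all $M_v$ to within $N^{-5}$. The sum of their cubes
is $\sum_v\operatorname{tr}M_v^3$, which is $24$ times the number of
$4$-cliques. We obtain it with error $O(1/N)$.
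\end{proof}

\begin{remark}\label{rem:sharp}
If arithmetic operations on exact numbers are counted and $\omega=2$, then
standard tools attain the threshold $2-1/d$. A Schr\"odinger matrix $H$ on
$L_d(w)$ is block tridiagonal, with diagonal blocks $H_1,\ldots,H_w$ of order
$q=w^{d-1}$ and identities next to them. Block elimination gives
$\det(zI-H)=\det P_w(z)$, where
\[
  P_t(z)=(zI-H_t)P_{t-1}(z)-P_{t-2}(z),\qquad P_0=I,\quad P_{-1}=0 .
\]
A product tree of transfer matrices yields $P_w$ in $wq^{\omega+o(1)}$
operations, and its determinant has the same cost \cite{LNZ}. The roots can be
approximated in $\Ot(n)$ further operations \cite{Pan}. The total is
$n^{(1+(d-1)\omega)/d+o(1)}$. This procedure uses long numbers, so it gives no
corresponding bound in bit operations.
\end{remark}

\section{Concluding remarks}

We have shown that the root count of hypergraph edge elimination has a meaning
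beyond rank-$1$ modifications. On every planar pattern of bounded degree, and on
the cubic lattices, the eigenvalue problem contains independent general sparse
problems whose squared sizes add up to at least $W(G)$, up to logarithmic
factors. If these problems need essentially quadratic amortized time, then no
eigensolver of inverse polynomial accuracy improves on $W(G)$ by a polynomial
factor. The thresholds for the five-point and seven-point stencils are $n^{3/2}$
and $n^{5/3}$.

The construction also shows where the analogy with Gaussian elimination ends. A
linear system probes a matrix at a single shift. The spectrum probes it at all
shifts, and a separator can transmit a different problem at each of them.

The results have three limitations. Our matrices have coefficients that vary
over a polynomial range, so nothing follows for smooth coefficients or for low
accuracy. The consequence for sparse problems concerns batches, and we do not
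know how to obtain it for a single problem. Finally, $W(G)$ counts only roots.
The algorithm of \cite{KL} also has to evaluate secular functions and to update
vectors, and we do not claim that it runs in time $O(W(G))$.

Planarity was needed only to find the minors in Section~\ref{sec:planar}. It
remains open whether Theorem~\ref{thm:planar} holds for all graphs of bounded
degree.

\end{document}
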